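# Nested Masks and the Stability of Two-Timescale Federated Learning with Parameter Freezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-timescale federated learning (FL) with parameter freezing, each device holds its own set of parameters fixed for a frame of $T$ rounds while the server keeps updating the global model. We ask which combinations of masks can be held for arbitrarily long frames without shrinking the learning rate. First, we show that three devices with identical data, each freezing one parameter, can make training diverge on a strongly convex quadratic, however small the learning rate. Next, we determine exactly when a long frame cannot increase a strongly convex loss. The condition is that the masks admit a certain random ordering, and it holds for all device weights if and only if the masks are nested. For nested masks and $N$ equally weighted devices, the learning rate $1/(L(1+\ln N))$ works for every $T$, provided each frame starts from the average iterate of the previous one. A frame then matches a proximal step on the true loss. For long frames, its penalty is only logarithmic in the inverse share of devices that train a parameter. We prove that this logarithm is necessary and that the averaging cannot be omitted.

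## I. Introduction

Devices in federated learning (FL) spend much of their energy computing and uploading gradients [2]. Parameter freezing lowers both costs by leaving part of the model untouched for many rounds [3]. Ouyang, Liu and Liu [1] turn this idea into a two-timescale scheme for wireless networks. At the start of each frame of $T$ slots, every device selects a freezing percentage from its own energy deficit and channel statistics, and keeps the resulting mask until the frame ends.

Training on subsets of the parameters has been studied in several other forms. Nested dropout [4], FjORD [5] and its recent frozen variant [6] use nested sub-models, while FedRolex [7] uses rolling ones. Zhou *et al.* [8] bound the error of such methods in terms of the minimum coverage of a parameter. Shulgin and Richtárik [9] identify an irreducible bias of sub-model training on quadratics. In these works, the parameters outside a sub-model are removed from it. The closest formulation to ours is that of Demidovich *et al.* [10], who minimize an average of sketched losses around a fixed reference model. Their sketches are rescaled to be unbiased, which lets them compare the result with the true loss by Jensen's inequality.

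The scheme of [1] has no such rescaling, and its reference model moves. During a frame, the server changes parameters that some devices still hold at their old values. Each device therefore evaluates its gradient at a different model, and possibly none of them sees the global one. The analysis in [1] takes the learning rate $1/L$ for every $T$ and *assumes* that the gap caused by freezing stays bounded. This leaves two questions: (1) Which combinations of masks can be held for a long frame without increasing the loss? (2) For those combinations, how large may the learning rate be, and how much does a frame achieve?

Two limiting cases are classical. Disjoint active sets give the block Jacobi iteration, which can diverge. Nested active sets with widely separated weights approach the Gauss–Seidel iteration, which descends [11]. To our knowledge, the general case has not been considered. We answer both questions for convex losses, with the following contributions.

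- We show that any two masks that overlap without being nested cause divergence for suitable device weights (Theorem 1). For masks that cover the model evenly, we find the exact stability threshold on quadratics (Proposition 1).
- We characterize the mask systems for which a long frame never increases the loss (Theorem 2). The criterion is an analogue of Weber's theorem on random-order values of cooperative games [12]. Nested masks are the only ones that satisfy it for all weights.
- We prove a bound for every frame length (Theorem 3). With nested masks and long frames, a parameter trained by a share $c$ of the devices carries the penalty $L\ln(1/c)$, in place of the $L(1/c-1)$ obtained through unbiased rescaling in [10]. The logarithm is necessary (Proposition 2). The bound concerns the frame average, and the last iterate can diverge even with nested masks (Theorem 4).

Section II describes the model. Section III gives the divergence results and states the problem, Section IV solves it, and Section V concludes. The longer proofs are in the Appendix.

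## II. System Model

### A. Two-Timescale FL Structure

There are $N$ devices with weights $p_n>0$ summing to one. The global loss is $F=\sum_np_nF_n$ on $\mathbb R^D$. We describe a single frame, which starts from the global model $w^0=w$.

Device $n$ trains a nonempty *active set* $A_n\subseteq\{1,\dots,D\}$ and holds the other parameters at their values in $w$. Its freezing percentage is $\gamma_n=1-|A_n|/D$. Let $P_A$ set the entries outside $A$ to zero. Frozen entries are not uploaded, and we count them as zero in the aggregate. The scheme of [1] then reads

$$
\tilde w_n^t=w+P_{A_n}(w^t-w),\qquad w^{t+1}=w^t-\eta\sum_{n=1}^Np_nP_{A_n}\nabla F_n(\tilde w_n^t),\qquad t=0,\dots,T-1. \tag{1}
$$

The *plain scheme* starts the next frame from $w^T$, as in [1]. The *averaged scheme* starts it from $\bar w=\frac1T\sum_{t=1}^Tw^t$.

Under the power control of [1], a device may sit out a whole frame. We remove such a device and renormalize the weights, so guarantees that hold for all weights are of particular interest. Outages in individual slots are not modeled.

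### B. Mask Model

Let $p(A)$ be the total weight of the devices whose active set is $A$. We call the distribution $p$ the *mask system*. Put $U=\bigcup_nA_n$, and let $\mathbb R^U$ denote the vectors supported on $U$. The *coverage* of parameter $d$ is $c_d=\sum_{A\ni d}p(A)$. We write $C=\operatorname{diag}(c_d)$ and $c_{\min}=\min_{d\in U}c_d$.

**Definition 1.** *The masks are **nested** if, of any two active sets, one contains the other. Two active sets **cross** if they intersect and neither contains the other. A mask system is **$\gamma$-balanced** if $\gamma_n=\gamma$ for all $n$ and $c_d=1-\gamma$ for all $d$.*

Devices that sort the parameters by a common score obtain nested masks, whatever their percentages. The stability scores in [1] are computed from the local models $\tilde w_n^t$, so they can differ between devices, and nothing forces those masks to be nested.

## III. Stability Analysis and Problem Formulation

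### A. Stability Analysis

We work under the following assumptions.

**Assumption 1.** *(Smoothness and convexity): $F$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex, where $\mu\ge0$.*

**Assumption 2.** *(Identical data): $F_n=F$ for all $n$, and gradients are exact.*

Assumption 2 isolates the effect of the masks and strengthens the negative results. It is relaxed in Theorem 3. Under it, the displacement $\delta^t=w^t-w$ follows gradient descent on a surrogate loss:

$$
\delta^{t+1}=\delta^t-\eta\nabla\Phi(\delta^t),\qquad \Phi(\delta)=\sum_Ap(A)F(w+P_A\delta),\qquad \delta\in\mathbb R^U. \tag{2}
$$

For a quadratic $F(x)=\frac12x^\top Qx$, this gives

$$
w^T=\Big(I-\eta\sum_{t=0}^{T-1}(I-\eta\bar Q)^tCQ\Big)w,\qquad \bar Q=\sum_Ap(A)P_AQP_A. \tag{3}
$$

**Lemma 1.** *Let $\mu>0$ and $\eta\le1/L$. Then $\Phi$ has a unique minimizer $\delta^\infty\in\mathbb R^U$. Both $w^T$ and $\bar w$ lie within $\|\delta^\infty\|/(\eta T\mu c_{\min})$ of $w^\infty=w+\delta^\infty$.*

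*Proof.* On $\mathbb R^U$, the function $\Phi$ is $L$-smooth and $\mu c_{\min}$-strongly convex. Hence $\|\delta^t-\delta^\infty\|\le(1-x)^t\|\delta^\infty\|$ with $x=\eta\mu c_{\min}$. It remains to note that $(1-x)^T\le\frac1T\sum_{t=1}^T(1-x)^t\le1/(Tx)$. ∎

Thus the iterates always settle within a frame. Instability can arise only across frames, when the devices adopt the global model.

**Theorem 1.** *Suppose that two of the active sets cross. Then there are positive weights, a strongly convex quadratic $F$ and a constant $\tau$ with the following property. If these masks are used in every frame, $\eta\le1/L$ and $\eta T\ge\tau$, then both the plain and the averaged scheme diverge geometrically from almost every initial model. If the two crossing sets are the only active sets, any weights that give them unequal totals will do.*

*Proof.* See Appendix A. ∎

The proof includes an example with three equally weighted devices, each freezing a single parameter. Small freezing percentages therefore give no protection. For such masks, stability forces $\eta=O(1/T)$. Theorem 1 does not contradict [1], because the gap assumed bounded there grows without bound in these examples. It shows that this assumption does not follow from smoothness and strong convexity.

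Spreading the masks evenly over the model helps only up to a point.

**Proposition 1.** *Let the mask system be $\gamma$-balanced, let $\eta\le1/L$, and put $\beta=(1-\eta L(1-\gamma)^2)^T$.*

1. *If $\beta>2\gamma-1$, the plain scheme with these masks converges on every strongly convex $L$-smooth quadratic.*
2. *If $\beta<2\gamma-1$, it diverges on some such quadratic, even if a new $\gamma$-balanced system is chosen in each frame.*

*Proof.* See Appendix B. ∎

For long frames, the threshold is $\gamma=1/2$. As an example, take the learning rate $\eta=1/L$ from the analysis in [1], the frame length $T=20$ from its experiments, and $\gamma=0.7$. A frame can then multiply the error by about $1-(1-0.91^{20})/0.3\approx-1.83$.

### B. Problem Formulation

By Lemma 1, the outcome of a long frame depends neither on the learning rate nor on the averaging. The following property therefore concerns the mask system alone.

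**Definition 2.** *A mask system is **safe** if $F(w^\infty)\le F(w)$ for every smooth, strongly convex $F$ and every $w$.*

Our problem is to identify the safe systems and to bound their progress for every finite $T$, with a learning rate that does not depend on $T$. The difficulty is that (2) decreases $\Phi$, whereas the next frame inherits the loss $F(w+\delta)$.

## IV. Problem Solution

We first characterize the safe systems, then give an algorithm based on the characterization and analyze it.

### A. Characterization of Safe Masks

A *chain* is a sequence $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_R=U$. For $d\in U$, let $S(d)$ be the first set of the chain that contains $d$.

**Definition 3.** *A mask system is **orderable** if there is a random chain such that*

$$
\Pr\{S(d)=A\}=p(A)/c_d\qquad\text{for all }d\in A\subseteq U. \tag{4}
$$

*For such a chain, put $H=\mathbb E[R]$ and $\ell_d=\mathbb E\,|\{r\ge1:d\notin S_r\}|$.*

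In words, each parameter enters the chain at the active set of a random device that trains it. Every $S_r$ with $r\geq1$ equals $S(d)$ for some $d$, so it is almost surely an active set. In particular, $H\le N$.

**Lemma 2.** *Nested masks are orderable for all weights, with $\ell_d\le\ln(1/c_d)$ and $H\le1+\ln(1/c_{\min})$.*

*Proof.* Let $A^1\subsetneq\dots\subsetneq A^m=U$ be the distinct active sets. Put $s_j=\sum_{k\ge j}p(A^k)$ and $s_{m+1}=0$. Include each $A^j$ in the chain independently, with probability $p(A^j)/s_j=1-s_{j+1}/s_j$. This is a weighted form of Rényi's record process [13], and it always includes $U$.

Let $A^j$ be the smallest active set containing $d$, so that $c_d=s_j$. For $k\ge j$,

$$
\Pr\{S(d)=A^k\}=\frac{s_{j+1}}{s_j}\cdots\frac{s_k}{s_{k-1}}\cdot\frac{p(A^k)}{s_k}=\frac{p(A^k)}{c_d},
$$

which is (4). Moreover,

$$
\ell_d=\sum_{k<j}\Big(1-\frac{s_{k+1}}{s_k}\Big)\le\sum_{k<j}\ln\frac{s_k}{s_{k+1}}=\ln\frac1{c_d},
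$$

and $H=1+\max_d\ell_d$. ∎

For $x,y\in\mathbb R^U$, write $\langle x,y\rangle_*=\sum_{d\in U}x_dy_d/c_d$, with norm $\|\cdot\|_*\geq\|\cdot\|$. The next lemma links the gradient of the surrogate to the true loss.

**Lemma 3.** *Let the mask system be orderable. Under Assumption 1, for all $\delta,h,u\in\mathbb R^U$,*

$$
F(w+\delta+h)\le F(w+u)+\langle\nabla\Phi(\delta),\delta+h-u\rangle_*+\frac{LH}2\|h\|^2+\frac L2\sum_{d\in U}\ell_du_d^2-\frac\mu2\|\delta-u\|^2. \tag{5}
$$

*Proof.* For $A\subseteq U$, define

$$
x_A=w+P_A\delta,\qquad z_A=w+P_A(\delta+h)+P_{U\setminus A}u.
$$

Then $z_\emptyset=w+u$ and $z_U=w+\delta+h$. Let $B\subseteq A$. Expand $F$ around $x_A$, using smoothness to bound $F(z_A)$ from above and strong convexity to bound $F(z_B)$ from below. Since $z_B-x_A$ agrees with $u-\delta$ on $A\setminus B$, subtracting the two bounds gives

$$
\begin{aligned}
F(z_A)-F(z_B)\le{}&\langle\nabla F(x_A),P_{A\setminus B}(\delta+h-u)\rangle\\
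&+\frac L2\big(\|P_Ah\|^2+\|P_{U\setminus A}u\|^2\big)-\frac\mu2\|P_{A\setminus B}(\delta-u)\|^2.
\end{aligned}
$$

Sum this over $(B,A)=(S_{r-1},S_r)$ for $r=1,\dots,R$. The left side telescopes, and the sets $S_r\setminus S_{r-1}$ partition $U$. The linear terms therefore add up to $\sum_{d\in U}\partial_dF(x_{S(d)})\,(\delta+h-u)_d$. By (4),

$$
\mathbb E\big[\partial_dF(x_{S(d)})\big]=\frac1{c_d}\sum_{A\ni d}p(A)\,\partial_dF(x_A)=\frac{\partial_d\Phi(\delta)}{c_d}.
$$

For the quadratic terms, $\mathbb E\sum_r\|P_{S_r}h\|^2\le H\|h\|^2$ and $\mathbb E\sum_r\|P_{U\setminus S_r}u\|^2=\sum_d\ell_du_d^2$. Taking expectations proves (5). ∎

**Theorem 2.** *A mask system is safe if and only if it is orderable.*

*Proof.* For an orderable system, apply (5) with $\delta=\delta^\infty$ and $h=u=0$. The converse is proved in Appendix C. ∎

Weber [12] showed that expected marginal contributions add up to the total worth in every cooperative game exactly when they come from a random ordering of the players. Theorem 2 is a one-sided analogue for convex functions. The parameters are the players, partial derivatives replace marginal contributions, and ties are allowed.

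**Corollary 1.** *A family of active sets is safe for all positive weights if and only if it is nested. If all devices have the same freezing percentage, the system is safe if and only if their masks are identical.*

*Proof.* Nested families are safe by Lemma 2 and Theorem 2. Otherwise, there are active sets $A,B$ and parameters $d\in A\setminus B$ and $d'\in B\setminus A$. Let $p(A)=p(B)$ exceed the total weight of the other active sets. By (4), the events $S(d)=A$ and $S(d')=B$ would each have probability above $1/2$. This is impossible, because no chain contains both $A$ and $B$.

For the second claim, $S_R=U$ must be an active set. Active sets of equal size must then all equal $U$. ∎

For particular weights, non-nested systems can be safe. Give the sets $\{1\},\{2\},\{1,2\}$ the weights $p_1,p_2,p_{12}$. Condition (4) can be met exactly when $\frac{p_1}{p_1+p_{12}}+\frac{p_2}{p_2+p_{12}}\le1$, that is, when $p_1p_2\le p_{12}^2$.

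### B. Algorithm Design

We make two changes to the scheme of [1]. All devices use the same ranking, and the server averages over the frame. Neither change adds uplink traffic or restricts the freezing percentages.

> **Algorithm 1: Nested Freezing with Frame Averaging**
>
> Fix $\eta\le1/\big(L(1+\ln(1/\min_np_n))\big)$. In each frame:
>
> 1. All devices form one ranking of the parameters, for example by applying the stability ratio of [1], [3] to the increments of the broadcast model.
> 2. Device $n$ chooses $\gamma_n<1$ by any rule and freezes the first $\gamma_nD$ parameters of the ranking.
> 3. The devices and the server run (1) for $T$ slots.
> 4. The server replaces $w$ by $\bar w$.

By Lemma 2, this learning rate satisfies $\eta\le1/(LH)$ in every frame.

### C. Performance Analysis

**Theorem 3.** *Let the mask system be orderable and let Assumption 1 hold.*

*1) Under Assumption 2, if $\eta\le1/(LH)$, then for every $T\geq1$ and every $u\in\mathbb R^U$,*

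$$
F(\bar w)\le F(w+u)+\frac12\sum_{d\in U}\Big(L\ell_d+\frac1{\eta Tc_d}\Big)u_d^2. \tag{6}
$$

*2) Suppose instead that $\|\nabla F_n-\nabla F\|\le\mathcal X_n$ everywhere, and that each local gradient carries noise with conditional mean zero and conditional second moment at most $\sigma^2$. Put $\mathcal X^2=\sum_np_n\mathcal X_n^2$. If $\eta\le1/(2LH)$, then (6) holds for $\mathbb E[F(\bar w)]$ after adding*

$$
\eta(\sigma^2+\mathcal X^2)+\frac{\mathcal X^2}{2\mu c_{\min}}
$$

*to its right side. The last term is omitted if $\mathcal X=0$, and requires $\mu>0$ otherwise.*

*Proof.* Write $h=\delta^{t+1}-\delta^t=-\eta(\nabla\Phi(\delta^t)+\xi)$, where $\xi$ is the aggregate error in slot $t$. Then

$$
\langle\nabla\Phi(\delta^t),\delta^{t+1}-u\rangle_*=\frac{\|\delta^t-u\|_*^2-\|\delta^{t+1}-u\|_*^2-\|h\|_*^2}{2\eta}-\langle\xi,\delta^t-u\rangle_*-\langle\xi,h\rangle_*.
$$

Insert this into (5). In part 1, $\xi=0$ and $\frac{LH}2\|h\|^2\le\frac1{2\eta}\|h\|_*^2$. Averaging over $t=0,\dots,T-1$ and using $\delta^0=0$ bounds $\frac1T\sum_{t=1}^TF(w^t)$ by the right side of (6). Convexity gives (6).

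In part 2, split $\xi=b+\zeta$ into the heterogeneity term and the noise. The Cauchy–Schwarz inequality, applied in each coordinate, gives

$$
\Big\|\sum_np_nP_{A_n}v_n\Big\|_*^2\le\sum_np_n\|v_n\|^2
$$

for any vectors $v_n$. Hence $\|b\|_*^2\le\mathcal X^2$ and $\mathbb E\|\xi\|_*^2\le\mathcal X^2+\sigma^2$. The term $\langle\zeta,\delta^t-u\rangle_*$ has mean zero, and

$$
-\langle\xi,h\rangle_*\le\eta\|\xi\|_*^2+\frac{\|h\|_*^2}{4\eta},\qquad-\langle b,\delta^t-u\rangle_*\le\frac{\mathcal X^2}{2\mu c_{\min}}+\frac\mu2\|\delta^t-u\|^2.
$$

The terms in $h$ have a nonpositive sum because $\eta\le1/(2LH)$. The terms in $\|\delta^t-u\|^2$ cancel. Averaging as before completes the proof. ∎

Inequality (6) is the guarantee of a proximal step on the true loss. With a common mask, $c_d=1$ and $\ell_d=0$ on $U$, and it reduces to the usual bound for $T$ steps of gradient descent.

**Corollary 2.** *Under Assumptions 1 and 2, every frame of Algorithm 1 satisfies*

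$$
F(\bar w)\le F(w)-\frac12\sum_{d\in U}\frac{(\partial_dF(w))^2}{L\big(1+\ln(1/c_d)\big)+1/(\eta Tc_d)}. \tag{7}
$$

*If $\mu>0$ and $F^*=\min F$, the following also hold.*

1. *If every parameter has coverage at least $c>0$, a frame multiplies $F-F^*$ by at most $\Lambda/(\Lambda+\mu)$, where $\Lambda=L\ln(1/c)+1/(\eta Tc)$.*
2. *Suppose that the weights are equal and that, given the past, each parameter lies in $U$ with probability at least $\rho$. Then a frame multiplies $\mathbb E[F-F^*]$ by at most $1-\rho\mu/\big(L(1+\ln N)+N/(\eta T)\big)$.*

*Proof.* For (7), bound $F(w+u)$ in (6) by smoothness, use Lemma 2, and minimize over $u$.

For part 1, let $w^*$ be the minimizer of $F$ and take $u=\theta(w^*-w)$ with $\theta=\mu/(\Lambda+\mu)$. Strong convexity gives

$$
F(w+u)-F^*\le(1-\theta)(F(w)-F^*)-\frac\mu2\theta(1-\theta)\|w^*-w\|^2,
$$

and the last term cancels $\frac\Lambda2\|u\|^2$.

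Part 2 follows from (7), the bound $c_d\ge1/N$ on $U$, and $\|\nabla F\|^2\ge2\mu(F-F^*)$. ∎

For $\mu>0$, the bounded gap assumed in [1] now becomes a conclusion. By (7), every frame starts in the initial sublevel set of $F$, and the contraction in the proof of Lemma 1 bounds the iterates inside a frame uniformly in $T$. Together with Theorem 1, this gives a dichotomy.

**Corollary 3.** *Fix active sets with $\gamma_n<1/2$ for all $n$, used in every frame. They are nested if and only if, for all positive weights and every smooth, strongly convex $F$, some $\eta\in(0,1/L]$ keeps the averaged scheme bounded for every $T$ and every initial model.*

*Proof.* The nested case was just shown. Any two sets of size greater than $D/2$ intersect, so a non-nested family contains a crossing pair, and Theorem 1 applies. ∎

There is a simple alternative to nesting. The server can restart from the mean local model $w+C\delta^T$, whose loss is at most $\Phi(\delta^T)\le F(w)$ for any masks, by Jensen's inequality. This corresponds to the unbiased rescaling of [10], and it shrinks the step of parameter $d$ by the factor $c_d$. Even for $F(x)=\frac12\|x\|^2$, it leaves at least a fraction $1-c_d$ of the error in that parameter, whatever the value of $T$. If a parameter is trained by one of $N$ equally weighted devices, halving its error takes $\Omega(N)$ frames. By Corollary 2, Algorithm 1 at its largest learning rate halves $F-F^*$ in $O((L/\mu)\log N)$ frames once $T\ge N$ and every parameter is covered.

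The logarithm in (7) cannot be removed.

**Proposition 2.** *For $N=2^{D-1}$ equally weighted devices, there are nested masks covering all parameters, a convex $L$-smooth quadratic $F$ and a non-stationary $w$ such that, for every $\eta\le1/L$,*

$$
\lim_{T\to\infty}\big(F(w)-F(\bar w)\big)\le\frac{9\,\|\nabla F(w)\|^2}{2L(1+\log_2N)}.
$$

*Proof.* Let device $n$ train parameter $d$ when $n\le2^{D-d}$, so that $c_d=2^{1-d}$. Take $w=0$ and

$$
F(x)=\frac L{2D}(\mathbf 1^\top x)^2+g^\top x,\qquad g_d=-\frac LD\sum_{d'}\min\{1,2^{d-d'}\}.
$$

The Hessian of $\Phi$ has entries $\frac LD\min\{c_d,c_{d'}\}$ and is positive definite. Also $\nabla\Phi(\mathbf 1)=0$, so $\bar w\to\mathbf 1$. Symmetrizing the double sum gives

$$
F(0)-F(\mathbf 1)=\frac L{2D}\sum_{d,d'}2^{-|d-d'|}\le\frac{3L}2.
$$

Finally, $|g_d|\ge Ld/D$ implies $\|g\|^2\ge L^2D/3$. ∎

With nested masks and a fixed strongly convex loss, the plain scheme descends when $T=1$ and in the limit $T\to\infty$. It can nevertheless fail in between, so Step 4 of Algorithm 1 cannot be dropped.

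**Theorem 4.** *There are a nested mask system with equally weighted devices and a constant $\tau$ with the following property. For all $L$, $\eta\le1/L$ and $T$ with $\eta TL\ge\tau$, the plain scheme with these masks diverges geometrically on some strongly convex $L$-smooth quadratic.*

*Proof.* See Appendix D. ∎

## V. Conclusion

The stability of two-timescale parameter freezing depends on how the masks of different devices fit together. Long frames descend on all smooth, strongly convex losses exactly when the mask system is orderable, and they do so for all weights exactly when the masks are nested. With a common ranking and frame averaging, the devices may choose their freezing percentages freely, and the learning rate need not depend on the frame length.

The positive results require convexity, so they do not cover neural network training in general. The counterexamples use prescribed masks, and we do not claim that the sorting rule of [1] produces them. The proof of Theorem 4 uses a very large number of devices, and we do not know how few suffice.

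## Appendix

### A. Proof of Theorem 1

Let $A$ and $B$ cross. Label the parameters so that $1\in A\setminus B$, $2\in B\setminus A$ and $3\in A\cap B$. Every other parameter receives the separate loss $\frac12w_d^2$ and can be ignored.

First give $A$ and $B$ positive weights $p\ne q$ with $p+q=1$. Since $pq<1/4$, we can choose $\alpha$ with $2pq<\alpha<\sqrt{pq}$. For $M>0$, let

$$
F(w)=\frac M2(w_1+w_2+w_3)^2+\frac12\big(qw_1^2+2\alpha w_1w_2+pw_2^2\big).
$$

This function is strongly convex because $\alpha^2<pq$.

Write $x=w^\infty$. The two local models are $(x_1,w_2,x_3)$ and $(w_1,x_2,x_3)$. Let $s_A$ and $s_B$ be their coordinate sums. The condition $\nabla\Phi=0$ reads

$$
Ms_A+qx_1+\alpha w_2=0,\qquad Ms_B+px_2+\alpha w_1=0,\qquad ps_A+qs_B=0.
$$

Put $\Delta=s_A-s_B=x_1-x_2-w_1+w_2$. The third equation gives $s_A=q\Delta$ and $s_B=-p\Delta$. The first two become

$$
\begin{pmatrix}q(M+1)&-qM\\-pM&p(M+1)\end{pmatrix}\begin{pmatrix}x_1\\x_2\end{pmatrix}=\begin{pmatrix}qM&-qM-\alpha\\-pM-\alpha&pM\end{pmatrix}\begin{pmatrix}w_1\\w_2\end{pmatrix}.
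$$

The map $(w_1,w_2)\mapsto(x_1,x_2)$ does not involve $w_3$, and its determinant has modulus

$$
\frac{\alpha(M+\alpha)}{pq(2M+1)}.
$$

This tends to $\alpha/(2pq)>1$ as $M\to\infty$. For example, $p=2/3$, $\alpha=7/15$ and $M=1$ already give $77/75$. For a suitable $M$, the linear map $w\mapsto w^\infty$ therefore has spectral radius greater than one.

On the three coordinates, this map is $I-\bar Q^{-1}CQ$, which is continuous in the weights. Its spectral radius stays above one when the remaining active sets receive small positive weights. By Lemma 1, the linear maps $w\mapsto w^T$ and $w\mapsto\bar w$ converge to it as $\eta T\to\infty$, uniformly over $\eta\le1/L$. Hence their spectral radii also exceed one once $\eta T\ge\tau$, for a suitable $\tau$. The orbits of such a map grow geometrically from every point outside a proper subspace. ∎

### B. Proof of Proposition 1

Put $a=1-\gamma$ and

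$$
\psi(\lambda)=\Big(\eta\sum_{t=0}^{T-1}(1-\eta\lambda)^t\Big)^{-1}.
$$

By (3), the frame map is $I-a\,\psi(\bar Q)^{-1}Q$.

The function $\psi$ is positive and nondecreasing on $[0,1/\eta]$. It is also convex there. Indeed, with $x=1-\eta\lambda$ we have $\eta\psi=(1-x)/(1-x^T)$. This is constant for $T=1$, and for $T\ge2$ its second derivative on $[0,1)$ is

$$
\frac{Tx^{T-2}(1-x)}{(1-x^T)^3}\sum_{s=1}^{T-1}(1-x^s)(1-x^{T-s})\ge0.
$$

Let $0\prec Q\preceq LI$. Every eigenvalue of $a\,\psi(\bar Q)^{-1}Q$ is positive and has the form $a\,v^\top Qv/v^\top\psi(\bar Q)v$ for a unit vector $v$. Put $\lambda=v^\top Qv\le L$. Since $\sum_Ap(A)P_Av=av$, Jensen's inequality gives $v^\top\bar Qv\ge a^2\lambda$. A second application, to the spectral measure of $\bar Q$, gives

$$
v^\top\psi(\bar Q)v\ge\psi(v^\top\bar Qv)\ge\psi(a^2\lambda).
$$

The eigenvalue is thus at most $(1-(1-\eta a^2\lambda)^T)/a\le(1-\beta)/a$. This is less than $2$ when $\beta>2\gamma-1$, which proves part 1.

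For part 2, take $Q=(1-\epsilon)\frac LD\mathbf 1\mathbf 1^\top+\epsilon LI$. For every $\gamma$-balanced system,

$$
Q\mathbf 1=L\mathbf 1,\qquad\bar Q\mathbf 1=L\big((1-\epsilon)a^2+\epsilon a\big)\mathbf 1.
$$

So $\mathbf 1$ is an eigenvector of all the frame maps, with a common eigenvalue. As $\epsilon\to0$, this eigenvalue tends to $1-(1-\beta)/a<-1$. ∎

### C. Proof of Necessity in Theorem 2

Suppose that the system is not orderable. We construct $F$ on $\mathbb R^U$ and give the other parameters separate quadratic losses. The construction interpolates prescribed values and gradients by a maximum of quadratics, a standard device (see, e.g., [14]).

Consider arrays indexed by the pairs $(A,d)$ with $d\in A\subseteq U$. Each chain defines the array that equals $1$ when $S(d)=A$ and $0$ otherwise. By assumption, the array $p(A)/c_d$ lies outside the convex hull of these finitely many arrays. Hence there are numbers $y_{A,d}$ such that

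$$
\sum_{d\in U}\sum_{A\ni d}\frac{p(A)}{c_d}\,y_{A,d}<\sum_{d\in U}y_{S(d),d}\qquad\text{for every chain.}
$$

For a fixed $d$, adding a constant to all $y_{A,d}$ shifts both sides equally. We may therefore assume that

$$
\sum_{A\ni d}p(A)\,y_{A,d}=0\qquad\text{for every }d\in U. \tag{8}
$$

Choose $\epsilon>0$ such that $\sum_d(y_{S(d),d}-\epsilon)>0$ for every chain. Define $f(\emptyset)=0$ and

$$
f(A)=\min_{B\subsetneq A}\Big\{f(B)+\sum_{d\in A\setminus B}(y_{A,d}-\epsilon)\Big\}.
$$

Unrolling the recursion expresses $f(U)$ as a minimum over chains, so $f(U)>0$.

Let $G_A\in\mathbb R^U$ have the entries $y_{A,d}$ on $A$ and $-M$ on $U\setminus A$. Let $\mathbf 1_A$ be the indicator vector of $A$. For large $M$ and all $A,B\subseteq U$,

$$
f(B)\ge f(A)+\langle G_A,\mathbf 1_B-\mathbf 1_A\rangle+\epsilon\|\mathbf 1_B-\mathbf 1_A\|^2. \tag{9}
$$

For $B\subseteq A$, this follows from the definition of $f$. Otherwise, the right side contains the term $-M|B\setminus A|$.

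Now put

$$
q_A(x)=f(A)+\langle G_A,x-\mathbf 1_A\rangle+\frac\epsilon2\|x-\mathbf 1_A\|^2,\qquad F_0=\max_{A\subseteq U}q_A.
$$

By (9), $F_0=q_B$ in a neighborhood of each $\mathbf 1_B$. Let $F$ be the convolution of $F_0$ with a smooth, even probability density of sufficiently small support. The function $F_0-\frac\epsilon2\|\cdot\|^2$ is a maximum of finitely many affine functions, so it is convex and Lipschitz. Hence $F$ is strongly convex and has a Lipschitz gradient.

Near $\mathbf 1_B$, the function $F$ equals $q_B$ plus a constant that does not depend on $B$. Thus $\nabla F(\mathbf 1_A)=G_A$ for all $A$, and $F(\mathbf 1_U)-F(0)=f(U)>0$. Start a frame at $w=0$. By (8), $\nabla\Phi(\mathbf 1_U)=0$, so $w^\infty=\mathbf 1_U$ and $F(w^\infty)>F(w)$. The system is not safe. ∎

### D. Proof of Theorem 4

Let $\varphi(X)=\int_0^1e^{-sX}ds$. Let $\operatorname{tril}(X)$ denote the lower triangular part of $X$, including the diagonal. We first find a matrix $W\succ0$ for which $I-\varphi(\operatorname{tril}W)W$ has spectral radius greater than one. We then realize this map as a limit of frames.

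*Step 1: A Toeplitz matrix.* Put $B_0=\varphi(\operatorname{tril}(\mathbf 1\mathbf 1^\top))$. We have $\operatorname{tril}(\mathbf 1\mathbf 1^\top)=(I-Z)^{-1}$, where $Z$ is the nilpotent lower shift. Hence $B_0=b(Z)$, where

$$
b(z)=(1-z)\big(1-e^{-1/(1-z)}\big).
$$

The function $b$ is analytic in the unit disc. It is continuous on the closed disc, because $\operatorname{Re}\frac1{1-z}\ge\frac12$ there. Thus $\frac12(B_0+B_0^\top)$ is the $D\times D$ Toeplitz matrix with the continuous symbol $\operatorname{Re}b$.

Consider the point of the unit circle where $\frac1{1-z}=\frac12+\frac{3\pi}2i$. At this point, $\operatorname{Re}b$ has the sign of $\frac12-\frac{3\pi}2e^{-1/2}$, which is negative. Szegő's theorem [15] states that the empirical eigenvalue distributions of Hermitian Toeplitz matrices with a continuous symbol converge weakly to the distribution of that symbol on the circle. So we can fix $D$ such that $B_0+B_0^\top$ has at least two negative eigenvalues. The corresponding plane contains a vector $y$ with

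$$
y^\top B_0y<0,\qquad\mathbf 1^\top B_0y=0.
$$

The number $\mathbf 1^\top B_0\mathbf 1$ is the coefficient of $z^{D-1}$ in $b(z)/(1-z)^2$. The Laguerre polynomials satisfy $\sum_k\mathcal L_k(x)z^k=e^{-xz/(1-z)}/(1-z)$, and $|\mathcal L_k(x)|\le e^{x/2}$ for $x\ge0$ [16]. Therefore

$$
\mathbf 1^\top B_0\mathbf 1=1-e^{-1}\mathcal L_{D-1}(1)>0.
$$

*Step 2: An unstable eigenvalue.* Let $V=[\mathbf 1,\sqrt\epsilon\,y]$ and $B_\epsilon=\varphi(\operatorname{tril}(VV^\top))$. As $\epsilon\to0$,

$$
\epsilon^{-1}\det(V^\top B_\epsilon V)\to(\mathbf 1^\top B_0\mathbf 1)(y^\top B_0y)<0.
$$

For small $\epsilon>0$, the real $2\times2$ matrix $V^\top B_\epsilon V$ thus has a negative eigenvalue, and so does $B_\epsilon VV^\top$. Let $W$ be $VV^\top$ plus a sufficiently small positive multiple of $I$. By continuity, $I-\varphi(\operatorname{tril}W)W$ has spectral radius greater than one.

*Step 3: Nested masks.* For an integer $m\ge2$, take $N=m^{D-1}$ equally weighted devices. Let device $n$ train parameter $d$ when $n\le m^{D-d}$. These masks are nested, and $c_d=m^{1-d}$. Take the quadratic loss with Hessian

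$$
Q=\frac1{\eta T}\,C^{-1/2}WC^{-1/2}.
$$

Here $\bar Q_{dd'}=\min\{c_d,c_{d'}\}Q_{dd'}$. In the coordinates $C^{-1/2}w$, the frame map (3) becomes

$$
I-\frac1T\sum_{t=0}^{T-1}\Big(I-\frac{X_m}T\Big)^tW,\qquad(X_m)_{dd'}=\min\{1,m^{d-d'}\}\,W_{dd'}.
$$

As $T\to\infty$, this map tends to $I-\varphi(X_m)W$. As $m\to\infty$, $X_m$ tends to $\operatorname{tril}W$. By Step 2, we can fix $m$ and then $T_0$ so that the frame map has spectral radius greater than one for all $T\ge T_0$.

Put $\tau=\max\{T_0,\|C^{-1/2}WC^{-1/2}\|\}$. If $\eta\le1/L$ and $\eta TL\ge\tau$, then $T\ge T_0$ and $0\prec Q\preceq LI$, as required. ∎
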